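# Approximating Partition Vertex Cover within an Additive Constant of the Greedy Set Cover Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Partition-VC` problem we are given a graph with vertex costs, a partition of its edges into $r$ groups, and a requirement for each group. We seek a cheapest vertex set that covers the required number of edges in every group. Bera, Gupta, Kumar and Roy gave an $O(\log r)$-approximation, and Hong and Kao obtained the ratio $3H_r$. We give deterministic polynomial-time algorithms with ratios
$$\ln r-\ln\ln r+20\quad(\text{for } r\ge 2)\qquad\text{and}\qquad \ln\Delta+8,$$
where $\Delta\le r$ is the largest number of groups that meet one vertex. Up to additive constants, these are the classical greedy bounds for `Set Cover`, which is a special case. The leading constant 1 is optimal in both unless P=NP. The results extend to weighted edges and overlapping groups. In hypergraphs of rank $f\ge2$, they lose only an additive $O(f)$.

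## 1 Introduction

The `Vertex Cover` problem asks for a cheapest set of vertices that meets every edge of a graph. In `Partial Vertex Cover`, only a prescribed number of edges must be met. Both problems have 2-approximation algorithms [3, 5].

Bera, Gupta, Kumar and Roy [4] introduced a version with many partial covering requirements, called `Partition-VC`. The input is a graph $G=(V,E)$, positive integer costs $c_v$, a partition of $E$ into groups $P_1,\dots,P_r$, and requirements $k_1,\dots,k_r$. A vertex set is feasible if, for every $i$, it covers at least $k_i$ edges of $P_i$. Their main theorem is a randomized $O(\log r)$-approximation. They also showed that the problem contains `Set Cover` on $r$ elements.

Let $\Delta$ be the maximum, over vertices $v$, of the number of groups that have an edge at $v$. In the `Set Cover` case this is the largest set size. There the greedy algorithm has ratio at most $\ln\Delta+1$ [10], and ratio $\ln r-\ln\ln r+O(1)$ for unit costs [18]. We recover both bounds for `Partition-VC`, with arbitrary costs, up to additive constants. We give deterministic algorithms, running in time polynomial in the input size, with ratios

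- $\ln\Delta+8$ (Theorem 2), and
- $\ln r-\ln\ln r+20$, for $r\ge2$ (Theorem 3).

In hypergraphs whose edges have at most $f\ge 2$ vertices, the ratios are $\ln\Delta+f+2\ln f+4$ and $\ln r-\ln\ln r+O(f)$. Edges may have weights, and groups may overlap.

**Our Techniques:** We start from the LP of [4], which uses the knapsack cover inequalities of Carr et al. [6]. Suppose that each vertex is picked independently with probability $\min(1,tx_v)$. In `Set Cover`, an element is then missed with probability at most $e^{-t}$. We want a bound of $O(e^{-t})$ for the failure of a group, and there are two obstacles.

First, knapsack cover inequalities are too weak. Take a group with requirement $k$ that consists of $k$ disjoint stars, each with $k-1$ edges. Giving each center the value $1/(k-1)$ satisfies all these inequalities. But two centers are needed, so the failure probability tends to $(1+t)e^{-t}$ as $k$ grows. We therefore add inequalities which express that a vertex just short of the requirement needs help from others.

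Second, coverage is not linear, because both ends of an edge may be picked. Crediting each end with half of the edge would cost a factor of two. We use a martingale that charges the overlap to the edges already covered. This costs only an additive constant in the exponent.

The resulting tail bound gives the ratio $\ln\Delta+O(1)$. To get below $\ln r$, we bias the rounding towards cheap outcomes. The saving is proportional to the variance of the cost. When this variance is small, we show that the failed groups can be repaired together cheaply.

**Related Work:** Hong and Kao [15] gave a deterministic primal-dual algorithm with ratio $(f+1)H_r$, where $H_r$ is the $r$th harmonic number. For graphs this is $3H_r$, the best explicit ratio that we know of in the literature when $r$ is part of the input. Inamdar and Varadarajan [16] obtained $O(f+\log r)$. Chekuri, Quanrud and Zhang [8] refined this to $O(f+\log\Delta)$. The last two algorithms are randomized and also apply to other classes of set systems.

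For fixed $r$, better ratios are possible. Bandyapadhyay, Banik and Bhore [2] obtained $2+\epsilon$ for unit costs in time $n^{O(r/\epsilon)}$. Dabas, Khuller and Rivkin [12] obtained ratio 2 for general costs in time $n^{O(r)}$, and report an independent result of Liu and Li. See [1] for more general constraints. Our repair step rounds up a basic LP solution, as [2, 12] do.

For linear covering constraints with column sparsity $\Delta$, Chen, Harris and Srinivasan [9] obtained $\ln\Delta+O(\log\log\Delta)$, and Chekuri and Quanrud [7] obtained $\ln\Delta+\ln\ln\Delta+O(1)$. Our first algorithm follows the scheme of [7, 8]: round once, then fix each failed constraint separately. For weighted `Set Cover`, the ratio $\ln r-\ln\ln r+O(1)$ follows from the method of Cygan et al. [11], by covering the last $\log r$ elements exactly. Our derandomization uses Raghavan's pessimistic estimators [17].

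Section 2 records the lower bounds. Section 3 contains the relaxation, the two algorithms and their extensions. Section 4 lists open questions.

## 2 Hardness of `Partition-VC`

The following statement combines the reduction of [4] with known results on `Set Cover`.

**Lemma 1.** *Unless P=NP, no polynomial-time algorithm for `Partition-VC` has ratio $(1-\epsilon)\ln r$ for a fixed $\epsilon>0$. Under the same assumption, there is a constant $C$ such that the ratio $\ln\Delta-C\ln\ln\Delta$ is unattainable for all sufficiently large $\Delta$.*

*Proof.* Take the set–element incidence graph of a `Set Cover` instance, with unit costs. The edges at each element form a group with requirement 1. An element vertex in a solution can be replaced by any set that contains the element. So solutions translate in both directions with no increase in cost. Here $r$ is the number of elements and $\Delta$ is the largest set size. The two bounds for `Set Cover` are due to Dinur and Steurer [13] and Trevisan [19], respectively. ∎

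## 3 Approximation Algorithms for `Partition-VC`

We work in a more general setting, since the proofs are the same. Edges have at most $f$ vertices, where $f\ge2$, and have nonnegative rational weights. Parallel edges and overlapping groups are allowed. `Partition-VC` is a special case with $f=2$.

Let $F_i(S)$ be the weight of the edges of $P_i$ that meet $S$. We say that $S$ *satisfies* group $i$ if $F_i(S)\ge k_i$, and that it *fails* the group otherwise. We assume that $V$ is feasible and $\emptyset$ is not. We write $n=|V|$, and OPT for the optimal cost.

For $A\subseteq V$, put $k_i(A)=k_i-F_i(A)$. When $k_i(A)>0$ and $v\notin A$, let
$$\beta_i(v,A)=\min\left(1,\ \frac{F_i(A\cup\{v\})-F_i(A)}{k_i(A)}\right).$$
For $0<\delta\le 1/2$, define
$$g_\delta(a)=\begin{cases}\min(1,a/\delta)&\text{if }0\le a\le1-\delta,\\ 2&\text{if }1-\delta<a\le1.\end{cases}$$
Our relaxation has variables $x\in[0,1]^V$. For every $i$ and $A$ with $k_i(A)>0$, it has the constraints
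$$\sum_{v\notin A}\beta_i(v,A)\,x_v\ge1,\tag{1}$$
$$\sum_{v\notin A}g_\delta\big(\beta_i(v,A)\big)\,x_v\ge2.\tag{2}$$
In (2), $\delta$ ranges over the at most $n$ values $1-\beta_i(u,A)$ with $u\notin A$ and $2/3<\beta_i(u,A)<1$. The constraints (1) are those of [4]. The constraints (2) are in the style of the classical rounding cuts for knapsack sets.

**Lemma 2.** *The indicator vector of every feasible set $S$ satisfies (1) and (2).*

*Proof.* Write $\beta_v=\beta_i(v,A)$ and $T=S\setminus A$. Coverage is subadditive, so $\sum_{v\in T}\beta_v\ge1$. This is (1).

Constraint (2) is immediate if some $v\in T$ has $\beta_v>1-\delta$. If every $v\in T$ has $\beta_v<\delta$, its left side is at least $1/\delta\ge2$. In the remaining case, some $u\in T$ has $\delta\le\beta_u\le1-\delta$ and contributes 1. The other values $\beta_v$ in $T$ sum to at least $\delta$, so together they also contribute at least 1. ∎

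We need these constraints for only a few sets $A$. Call $x\in[0,1]^V$ *admissible* if it satisfies (1) and (2) for all sets of the forms
$$\{v:tx_v\ge1\}\quad(t>0),\qquad\qquad\{v:(2f+\eta c_v)x_v\ge1\}\quad(\eta>0).\tag{3}$$
The support of an admissible $x$ is feasible. Indeed, it is a set of the first form, and (1) would read $0\ge1$ for any group that it fails.

After the analysis, we show how to compute a number $B$ and a rational admissible $x$ such that
$$c\cdot x\le B\le\mathrm{OPT},\qquad x_v=0\ \text{ whenever }c_v>B.\tag{4}$$

The first algorithm also uses a theorem of Bar-Yehuda [3]: for a single group, with vertex costs, edge weights and edges of size at most $f$, where $f\geq 2$, there is a deterministic polynomial-time $f$-approximation. We state both algorithms with random choices, and remove the randomness in the proofs.

---

**Algorithm 1:** Rounding with separate repairs

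1. Choose a rational $t\in[t_0,t_0+0.1]$, where $t_0=f+\ln(14f^2\Delta)$.
2. For each $i$, compute an $f$-approximate solution $S_i$ for group $i$ alone.
3. Put each $v$ in $R$ independently with probability $\min(1,tx_v)$.
4. Return the union of $R$ and the sets $S_i$ for the groups that $R$ fails.

---

**Analysis of the Rounding**

We record probability bounds in a form that can be derandomized. Let $R$ contain each vertex independently, with a given rational probability. Reveal these choices in one fixed order, and ignore outcomes of probability zero.

A *unit martingale* is a nonnegative martingale for this process that starts at 1, and whose values are rational and computable in polynomial time from the revealed choices. An event $\mathcal E$ has *certified bound* $q$ if we can construct polynomially many unit martingales $M^j$ and coefficients $q_j\ge0$ such that
$$\sum_jq_j\le q,\qquad \sum_jq_jM^j_{\rm final}\ge\mathbf 1_{\mathcal E}.$$
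In particular, $\Pr[\mathcal E]\le q$. We use three rules.

- Every event has certified bound 1.
- Certified bounds add over a union of polynomially many events.
- Suppose that $\mathcal A$ prescribes the choices for some vertices, and that $\mathcal E$ has certified bound $q$ in the process on the other vertices. Then $\mathcal A\cap\mathcal E$ has certified bound $\Pr[\mathcal A]\,q$.

For the last rule, multiply each martingale by $\Pr[\mathcal A\mid\text{revealed choices}]/\Pr[\mathcal A]$. The product is a martingale because only one of its factors changes at each step. The case $\Pr[\mathcal A]=0$ is trivial.

All our coefficients will be rational multiples of exponentials of explicit, polynomially bounded numbers. So in polynomial time we can round them up to rationals, losing a factor of at most $1.01$. We call the resulting martingale $\sum_j q_jM^j$ the *estimator* of the event.

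We first bound the effect of overlaps.

**Lemma 3.** *Let $F$ be the coverage function of a set of weighted edges of size at most $f$, and put $d_v=F(\{v\})$. Let $R$ contain each vertex $v$ of a set $W$ independently with probability $p_v$, and no other vertex. For rationals $\kappa,\gamma>0$ and $0<\rho<1$, define*
$$\psi(d)=\begin{cases}1&\text{if }d\ge\kappa,\\ \rho\min(1,d/\gamma)&\text{if }d<\kappa.\end{cases}$$
*Then the event $F(R)<\kappa$ has certified bound*
$$\left(\frac{e^{\rho(f-1)}}{1-\rho}\right)^{\kappa/\gamma}\exp\Big(-\sum_{v\in W}p_v\psi(d_v)\Big).$$

*Proof.* The event requires every vertex with $d_v\ge\kappa$ to be absent. Each such vertex gives a factor $1-p_v\le e^{-p_v}$. By the third rule, we may therefore assume that $d_v<\kappa$ for all $v\in W$.

Let $d'_v$ be the weight of the edges at $v$ that contain no earlier vertex of $R$. Put $m_v=\min(1,d'_v/\gamma)$. This number is known before the choice for $v$ is revealed. Hence the partial products of
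$$M=\prod_{v\in W}\frac{(1-\rho m_v)^{\mathbf 1[v\in R]}}{1-\rho p_vm_v}$$
form a unit martingale.

Suppose that $F(R)<\kappa$. Then $\sum_{v\in R}m_v\le\kappa/\gamma$. Only covered edges contribute to $\sum_v(d_v-d'_v)$, and each does so at most $f-1$ times. Therefore
$$\sum_vp_vm_v\ge\sum_vp_v\min(1,d_v/\gamma)-(f-1)\kappa/\gamma.$$
We have $1-\rho m\ge(1-\rho)^m$ for $m\in[0,1]$, and $1/(1-y)\ge e^y$ for $y\in[0,1)$. It follows that
$$M\ge(1-\rho)^{\kappa/\gamma}\exp\Big(\sum_vp_v\psi(d_v)-\rho(f-1)\kappa/\gamma\Big).$$
The right side is the reciprocal of the claimed bound. ∎

Both algorithms rest on the next theorem.

**Theorem 1.** *Let $x$ be admissible and let $t>0$ be rational. Let $R$ contain each $v$ independently with probability $p_v=\min(1,tx_v)$. For every group $i$:*

*(a) The event that $R$ fails $i$ has certified bound $14f\,e^{f-t}$.*

*(b) If $p_u<1$, the event that $u\notin R$ and $R$ fails $i$ has certified bound $(1-p_u)\,14f\,e^{f+1-t}$.*

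*Proof.* The set $A=\{v:p_v=1\}$ is always picked, so assume $k_i(A)>0$. Keep only the edges of $P_i$ that miss $A$, and divide their weights by $k_i(A)$. Failure now means that $R\setminus A$ covers weight less than 1. Write $\beta_v=\beta_i(v,A)$. When $\beta_v<1$, it is exactly the weighted degree of $v$.

For (a), put $s=t$. For (b), replace $p_u$ by 0 and put $s=t-1$; the third rule supplies the factor for the absence of $u$. In both cases, (1) and (2) give
$$\sum_{v\notin A}p_v\beta_v\ge s,\qquad\sum_{v\notin A}p_v\,g_\delta(\beta_v)\ge2s\tag{5}$$
for every $\delta$ allowed in (2). We show that (5) implies the certified bound $14fe^{f-s}$ for failure. We may assume $s>0$, and we discard the vertices with $\beta_v=0$.

Call $v$ *big* if $\beta_v>2/3$, and *small* otherwise. Name the big vertices $1,\dots,b$ so that $\beta_1\ge\dots\ge\beta_b$. This numbering is unrelated to the order in which choices are revealed. Put $Q_j=p_1+\dots+p_j$ and $\delta_j=1-\beta_j$. Let $W_j$ consist of $j+1,\dots,b$ and all small vertices. We split the failure event according to the least big vertex in $R$.

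*Step 1: no big vertex is picked.* Apply Lemma 3 to the small vertices, with $\kappa=1$ and $\gamma=\rho=2/3$. Then $\psi(\beta_v)=\beta_v$. So failure with no big vertex has certified bound
$$e^{-Q_b}\,3^{3/2}e^{f-1}\exp\Big(-\sum_{v\text{ small}}p_v\beta_v\Big)\le 3^{3/2}e^{f-1-s}\le2e^{f-s}.\tag{6}$$

*Step 2: a bound for each big vertex.* Let $\mathcal E_j$ be the event that $R$ fails and that $j$ is its least big vertex. This event is empty if $\beta_j=1$, so suppose $\beta_j<1$. The prescribed choices for $1,\dots,j$ have probability at most
$$p_je^{-Q_{j-1}}\le p_je^{1-Q_j}.$$

Let $o_{jv}$ be the weight of the edges that contain both $j$ and $v$. Then
$$\sum_{v\in W_j}o_{jv}\le(f-1)\beta_j.\tag{7}$$
Delete the edges at $j$. A vertex $v\in W_j$ now has degree $d_v=\beta_v-o_{jv}$. On $\mathcal E_j$, the set $R\cap W_j$ covers remaining weight less than $\delta_j$.

Apply Lemma 3 on $W_j$ with $\kappa=\gamma=\rho=\delta_j<1/3$. Here $\psi(d_v)\ge d_v$, so (5) and (7) give
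$$\sum_{v\in W_j}p_v\psi(d_v)\ge s-Q_j-(f-1)\beta_j.$$
The leading factor in the lemma is at most $\frac32e^{(f-1)\delta_j}$. Since $\beta_j+\delta_j=1$, the event $\mathcal E_j$ has certified bound
$$\tfrac32\,p_j\,e^{f-s}.\tag{8}$$

*Step 3: a better bound for most big vertices.* Fix a big vertex $\ell$ with $\beta_\ell<1$. For $v\in W_\ell$, we have $\beta_v\le 1-\delta_\ell$, so $g_v:=g_{\delta_\ell}(\beta_v)$ equals $\min(1,\beta_v/\delta_\ell)$. The second inequality of (5) gives
$$\mu:=\sum_{v\in W_\ell}p_vg_v\ge2(s-Q_\ell).$$
For $j\le\ell$, put
$$\lambda_j=\sum_{v\in W_\ell}p_vg_v\,\frac{o_{jv}}{\beta_v}.$$
Every $v\in W_\ell$ satisfies $\sum_{j\le\ell}o_{jv}\le(f-1)\beta_v$. Hence $\sum_{j\le\ell}\lambda_j\le(f-1)\mu$. Call $j\le \ell$ *exceptional for $\ell$* if $\lambda_j>\mu/6$. At most $6(f-1)$ indices are exceptional for $\ell$.

Let $j\le\ell$ be non-exceptional, with $\beta_j<1$. Apply Lemma 3 on $W_j$ with the degrees $d_v$ of Step 2, but now take $\kappa=\delta_j$, $\gamma=\delta_\ell$ and $\rho=0.9$. Since $\kappa\le\gamma$, the leading factor is at most $10e^{0.9(f-1)}$. We bound $\sum_v p_v\psi(d_v)$ in two parts.

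- Let $v$ be big, with $j<v\le\ell$. Either $\psi(d_v)=1$, or $\psi(d_v)=0.9d_v/\delta_\ell\ge2.7d_v$. In both cases $\psi(d_v)\ge d_v/\beta_v\ge1-1.5\,o_{jv}$. By (7), these vertices contribute at least $Q_\ell-Q_j-1.5(f-1)$.
- Let $v\in W_\ell$. Then $\psi(d_v)\ge0.9\min(1,d_v/\delta_\ell)\ge0.9(1-o_{jv}/\beta_v)g_v$. These vertices contribute at least $0.9(\mu-\lambda_j)\ge0.75\mu\ge1.5(s-Q_\ell)$.

After multiplying by $p_je^{1-Q_j}$, we find that $\mathcal E_j$ has certified bound
$$10\exp\Big(1.4(f-1)-\frac{s-Q_\ell}{2}\Big)\,p_j\,e^{f-s}.\tag{9}$$

*Step 4: summation.* Let $\theta_j\in[0,3/2]$ be the smallest coefficient of $p_je^{f-s}$ among the bounds (8) and (9) that apply to $\mathcal E_j$. Put $\theta_j=0$ if $\beta_j=1$. Let $J=\{j\ge 1:Q_j\le s\}$.

Fix $y\in(0,3/2)$, and put $z=2.8(f-1)+2\ln(10/y)$. We claim that
$$\sum_{j\in J:\ \theta_j>y}p_j\le z+1+6(f-1).\tag{10}$$
This is clear if $z\ge s$. Otherwise, let $\ell\in\{0,\dots,b\}$ be the largest index with $Q_\ell\le s-z$. If $J$ has indices beyond $\ell$, then $Q_\ell>s-z-1$, so these indices contribute at most $z+1$. If $\ell=0$ or $\beta_\ell=1$, no other index contributes. Otherwise, (9) shows that $\theta_j\le y$ for every $j\le\ell$ that is not exceptional for $\ell$. The exceptional indices contribute at most $6(f-1)$. This proves (10).

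Integrating (10) over $y$ gives
$$\sum_{j\in J}p_j\theta_j\le\int_0^{3/2}\Big(8.8(f-1)+1+2\ln\frac{10}y\Big)\,dy\le13.2(f-1)+10.2.$$

Finally, suppose that some big vertex lies outside $J$. Then $\sum_{j\in J}p_j>s-1$. Every event $\mathcal E_j$ with $j\notin J$ implies $R\cap J=\emptyset$. So the union of these events has certified bound $e^{1-s}\le0.4\,e^{f-s}$.

Together with (6), the total is at most $\big(13.2(f-1)+12.6\big)e^{f-s}\le14fe^{f-s}$. ∎

**Theorem 2.** *For edges of size at most $f$, where $f\geq2$, there is a deterministic polynomial-time algorithm with ratio $\ln\Delta+f+2\ln f+4$. For `Partition-VC`, this is less than $\ln\Delta+8$.*

*Proof.* The vertices of an optimal solution that meet edges of $P_i$ satisfy group $i$ by themselves. Each vertex meets at most $\Delta$ groups. Hence $\sum_ic(S_i)\le f\Delta\cdot\mathrm{OPT}$.

Let $Z^i$ be the estimator given by Theorem 1(a). Consider the martingale
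$$\Phi=\mathbb E[c(R)\mid\text{revealed choices}]+\sum_ic(S_i)Z^i.$$
Its final value is at least the cost of the output of Algorithm 1, and this output is always feasible. Its initial value is at most
$$\big(t+1.01\cdot14f^2\Delta\,e^{f-t}\big)\,\mathrm{OPT}\le(t_0+1.11)\,\mathrm{OPT}.$$
At each step, some choice of positive probability does not increase $\Phi$, and we can find it in polynomial time. Make that choice. Since $\ln14+1.11<4$, the theorem follows. ∎

**Rounding Below $\ln r$**

The second algorithm repairs the failed groups together. For $R\subseteq V$, let $m(R)$ be the number of groups that $R$ fails, and let
$$\Gamma(R)=\sum_{v\notin R}c_v^2x_v.$$

**Lemma 4.** *Given an admissible $x$ and any $R\subseteq V$, we can extend $R$ to a feasible set in deterministic polynomial time, at an additional cost of at most*
$$4f\,(c\cdot x)+3\sqrt{m(R)\,\Gamma(R)}.$$

*Proof.* Write $m=m(R)$ and $\Gamma=\Gamma(R)$, and assume $m\ge1$. Then $\Gamma>0$, because the support of $x$ is feasible. Choose a rational $\eta$ between $\sqrt{m/\Gamma}$ and $2\sqrt{m/\Gamma}$. Put
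$$\pi_v=\min\big(1,(2f+\eta c_v)x_v\big),\qquad A=\{v:\pi_v=1\}.$$
Let $I_0$ be the set of groups that both $R$ and $A$ fail. Constraint (1) holds for $A$ and every $i\in I_0$. For such $i$, let $h_i$ be the least vertex cost for which
$$\sum_{v\notin A:\ c_v\le h_i}\beta_i(v,A)x_v\ge\frac12.\tag{11}$$
By minimality and (1), the corresponding sum over $c_v\ge h_i$ is also at least $1/2$. Consequently,
$$\sum_{v\notin A}\beta_i(v,A)\pi_v\ge2f+\eta h_i/2.$$

Sample a set $T$ with the independent probabilities $\pi_v$. Apply Lemma 3 to the edges of $P_i$ that miss $A$, with weights divided by $k_i(A)$, and with $\kappa=\gamma=1$ and $\rho=1/2$. The event that $T$ fails $i$ has certified bound
$$2e^{(f-1)/2}e^{-f-\eta h_i/4}\le e^{-\eta h_i/4}.$$
Let $I\subseteq I_0$ be the set of groups that both $R$ and $T$ fail. We have $1.01\,h\,e^{-\eta h/4}\le2/\eta$ for every $h\ge 0$. So, making the choices as in Theorem 2, we find a set $T\supseteq A$ with
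$$c(T\setminus R)+\sum_{i\in I}h_i\le2f(c\cdot x)+\eta\Gamma+\frac{2m}\eta\le2f(c\cdot x)+3\sqrt{m\Gamma}.\tag{12}$$

Next, compute an optimal extreme point $y$ of the LP
$$\min\sum_{v\notin A}c_vy_v\quad\text{subject to}\quad\sum_{v\notin A:\ c_v\le h_i}\beta_i(v,A)y_v\ge f\ \ (i\in I),\qquad y\in[0,1]^{V\setminus A}.$$
By (11) and the definition of $A$, the restriction of $2fx$ is feasible for this LP. So the optimum is at most $2f(c\cdot x)$.

Let $T'$ be the support of $y$. For $i\in I$, we have $\sum_{v\in T'}\beta_i(v,A)\ge f$. An edge is counted in at most $f$ degrees, so $A\cup T'$ satisfies group $i$. Thus $R\cup T\cup T'$ is feasible.

Consider the matrix of the covering constraints of this LP. Since $y$ is an extreme point, the columns of its fractional coordinates are linearly independent. Choose rows that form a nonsingular square matrix with these columns, and take a nonzero term of its determinant. This term assigns to each fractional coordinate $v$ a distinct row $i$ in which $v$ has a nonzero coefficient. In particular, $c_v\le h_i$. Therefore
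$$c(T')\le2f(c\cdot x)+\sum_{i\in I}h_i.$$
Combining this with (12) proves the lemma. ∎

For the second algorithm, divide all costs by $B$. This does not affect admissibility. By (4), we now have $c\cdot x\le1$, and $c_v\le1$ on the support of $x$. Define
$$K=14fe^{f+1},\qquad L_0=\ln\frac{Kr}{\ln r},$$
$$p_v(t)=\min(1,tx_v),\qquad\Lambda(t)=\sum_vc_v^2\,p_v(t)\big(1-p_v(t)\big).$$
Thus $\Lambda(t)$ is the variance of the cost of independent rounding at scale $t$.

---

**Algorithm 2:** Biased rounding with a joint repair

1. Choose a rational $L\in[L_0,L_0+0.1]$.
2. Let $t$ be the least positive multiple of $0.1$ with $t-\Lambda(t)/2\ge L$. Write $p_v=p_v(t)$.
3. Put each $v$ in $R$ independently with probability $p'_v=p_v-\frac12c_vp_v(1-p_v)$.
4. Extend $R$ to a feasible set by Lemma 4.

---

**Theorem 3.** *For $r\ge2$ and edges of size at most $f$, where $f\geq2$, there is a deterministic polynomial-time algorithm with ratio*
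$$\ln r-\ln\ln r+5f+\ln f+9.3.$$
*For `Partition-VC`, this is less than $\ln r-\ln\ln r+20$.*

*Proof.* We have $\Lambda(0)=0$, and $\Lambda$ is Lipschitz with constant $\sum_vc_v^2x_v\le1$. So step 2 stops at some $t\le2L+0.1$. Writing $\Lambda=\Lambda(t)$, we get
$$L_0\le t-\Lambda/2\le L_0+0.25.\tag{13}$$
Also $t\ge L_0\ge\frac12\ln r$, because $\ln r\le\sqrt r$.

Let $\nu$ and $\nu'$ be the product distributions with probabilities $p_v$ and $p'_v$. They have the same support. We build estimators under $\nu$, and transfer them to $\nu'$ by a change of measure.

On this common support,
$$m(R)\Gamma(R)=\sum_{v:\ p_v<1}\ \sum_{i=1}^rc_v^2x_v\,\mathbf 1[v\notin R\text{ and }R\text{ fails }i].$$
Replace each indicator by its estimator from Theorem 1(b). This gives a $\nu$-martingale $Z_0,\dots,Z_n$ with $Z_n\ge m(R)\Gamma(R)$. Since $x_v=p_v/t$ whenever $p_v<1$, its initial value satisfies
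$$Z_0\le1.01\,\frac\Lambda t\,rKe^{-t}\le2.02\,\Lambda e^{-\Lambda/2}.\tag{14}$$
The last step uses (13), $rKe^{-L_0}=\ln r$ and $t\ge\frac12\ln r$.

Let $D_k$ be the probability of the first $k$ revealed choices under $\nu'$, divided by their probability under $\nu$. Then $Z_k/D_k$ is a $\nu'$-martingale that starts at $Z_0$. By independence,
$$\mathbb E_{\nu'}[D_n]=\prod_{v:\ 0<p_v<1}\left(1+\frac{(p_v-p'_v)^2}{p_v(1-p_v)}\right)\le e^{\Lambda/4}.\tag{15}$$
Moreover,
$$\mathbb E_{\nu'}[c(R)]=\sum_vc_vp_v-\frac\Lambda2\le t-\frac\Lambda2\le L_0+0.25.\tag{16}$$

Choose a rational $a$ between $1.9e^{-\Lambda/4}$ and $2e^{-\Lambda/4}$, and put
$$\Psi=c(R)+\frac32\left(aD_n+\frac{Z_n}{aD_n}\right).$$
The arithmetic–geometric mean inequality gives
$$\Psi\ge c(R)+3\sqrt{m(R)\Gamma(R)}.$$
Since $\Lambda e^{-\Lambda/4}\le4/e$, inequality (14) gives $Z_0/a\le1.6$. Together with (15) and (16), this yields
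$$\mathbb E_{\nu'}[\Psi]\le L_0+0.25+\tfrac32(2+1.6)=L_0+5.65.$$

The conditional expectations of $\Psi$ under $\nu'$ are computable in polynomial time. For $c(R)$ and $D_n$, this follows from independence. For $Z_n/D_n$, the conditional expectation after $k$ choices is $Z_k/D_k$. We can therefore find a set $R$ with $\Psi\le L_0+5.65$ deterministically.

Lemma 4 now gives a feasible set of scaled cost at most
$$L_0+5.65+4f=\ln r-\ln\ln r+5f+\ln f+\ln14+6.65.$$
Since $\ln14+6.65<9.3$ and $B\le\mathrm{OPT}$, the theorem follows. ∎

**Solving the LP Relaxation**

It remains to obtain (4). As in [4, 6], we separate only over the constraints that the rounding needs.

For an integer $B$, consider the polytope in $[0,1]^V$ defined by all the constraints (1) and (2), by $c\cdot x\le B$, and by $x_v=0$ for $c_v>B$. Each constraint has polynomial encoding length. By Lemma 2, the polytope is nonempty if $B\ge\mathrm{OPT}$.

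Run the ellipsoid method [14] on this polytope. At a query point $x$, first check the box, budget and zero constraints. Then check (1) and (2) for the sets in (3). Each of the two families in (3) is a chain, so it has at most $n+1$ members, which can be listed by sorting. If a checked constraint is violated, return it as a separating inequality. Otherwise stop, since $x$ is admissible. In polynomial time, we either find such a point or prove that the polytope is empty. In the second case, $B<\mathrm{OPT}$.

Now use binary search on $B$. Start with the lower value $0<\mathrm{OPT}$ and the upper value $c(V)$, for which the all-ones vector is a solution. Throughout the search, the lower value is less than OPT, and we hold a solution for the upper value. When the two values are consecutive integers, the upper value is at most OPT. This gives (4).

### 3.1 Extensions

**Weighted edges and overlapping groups:** The proofs above allow both. So the ratios $\ln\Delta+8$ and, for $r\ge2$, $\ln r-\ln\ln r+20$ hold for the `Knapsack Partition Vertex Cover` problem of [4], even when the groups are not disjoint.

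**Set systems of bounded frequency:** `Partition Set Cover` with each element in at most $f$ sets is the hypergraph version of our problem. For $f\geq2$, Theorem 2 gives the ratio $\ln\Delta+f+2\ln f+4$, in place of $(f+1)H_r$ [15] and $O(f+\log\Delta)$ [8].

**Linear covering constraints:** A 0–1 covering program with a nonnegative matrix $(a_{iv})$ is obtained by placing in group $i$ a singleton edge $\{v\}$ of weight $a_{iv}$ for each positive entry. Theorem 2 therefore gives the ratio $\ln\Delta+8$ for such programs when each column has at most $\Delta$ nonzero entries.

## 4 Conclusion

`Partition-VC` can be approximated deterministically to within an additive constant of the greedy bounds for `Set Cover`, both in terms of $r$ and in terms of $\Delta$. Lemma 1 shows that the leading terms are optimal unless P=NP. It does not settle the lower-order terms, and we have not optimized the additive constants.

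Our algorithms use the ellipsoid method, while that of Hong and Kao is combinatorial. It would be useful to have a combinatorial algorithm with ratio $\ln\Delta+O(1)$. We also leave open whether the ratio $H_\Delta+1$ can be achieved. At $\Delta=1$, it would equal the classical factor 2 for `Vertex Cover`.
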